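# Reinforcement Learning with KL Control Cost from Realizability Alone: Regret and Shtarkov Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an unknown Markov decision process with a Kullback–Leibler control cost, observed along a single trajectory, and a finite class $\mathcal F$ of candidate action-value functions. Values and costs are bounded by $B$. We give a learner with regret $\tilde O(B\sqrt{ST\log|\mathcal F|})$, where $S$ is a Shtarkov capacity of $\mathcal F$. The benchmark is the smallest average cost that a member of $\mathcal F$ certifies through the Bellman inequality. It equals the optimal average cost when $\mathcal F$ contains the optimal action-value function. Transitions may be stochastic, and no completeness, coverage, mixing or resets are needed.

For every finite class, $\Omega(\sqrt S)$ steps are necessary to approach this benchmark. Hence, when $B$ and $\log|\mathcal F|$ are polynomial, the problem has polynomial sample complexity exactly when $S$ is polynomial. For some classes the regret bound is tight up to logarithmic factors, even under exact realizability. The general learner enumerates $\mathcal F$. For log-linear classes with nonnegative weights and $d$ features in $[e^{-B},1]$, a form of soft Q-learning with an $O(d)$ update has regret $\tilde O(B^{3/2}\sqrt{dT})$.

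## 1. Introduction

When a Markov decision process (MDP) has too many states to enumerate, one searches a restricted class of value functions. One would like the difficulty of the search to depend only on that class. Most guarantees also require a condition relating the class to the dynamics, such as closure under Bellman backups, or a sampling distribution that covers the relevant states.

Abbasi-Yadkori, Bartlett, Chen and Malek (2015) pursued this goal for the linearly solvable MDPs of Todorov (2006). In these problems the controller chooses the next-state distribution and pays its Kullback–Leibler (KL) divergence from a passive one. For log-linear value functions they obtain a convex program whose cost does not grow with the state space. Their bounds contain the distance between a user-supplied distribution $v$ and the distribution induced by the output policy. In the average cost case they also need an estimate of the optimal cost. Their Appendix A considers the more direct objective $v^\top(Lh-h)$, where $L$ is the Bellman operator, and leaves it aside because it is not convex.

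We take the worst case of that objective over $v$ as a benchmark, and ask which classes allow a learner to reach it. We allow unknown stochastic dynamics that the controller cannot override. The answer is given by one number $S(\mathcal F)$, the largest Shtarkov sum of the distributions proportional to $\mu e^{-f}$, $f\in\mathcal F$, over base measures $\mu$.

- **Upper bound.** Every bounded finite class admits regret $\tilde O(B\sqrt{ST\log|\mathcal F|})$ in every MDP with bounded costs (Theorem 1).
- **Lower bounds.** Every such class needs $\Omega(\sqrt S)$ steps against this benchmark, already in a noiseless problem with one state (Theorem 4). Some classes force the rate of Theorem 1, up to logarithms, under exact realizability (Theorem 5).
- **Efficient algorithm.** Log-linear classes have $S\le d$. With positive bounded features and nonnegative weights, they admit a simple update with regret of order $\sqrt{dT}$, up to factors depending on $B$ and logarithms (Theorem 6).

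Our bounds contain no distribution mismatch term and need no estimate of the optimal cost. They measure the comparator's Bellman residual by its supremum, whereas Abbasi-Yadkori et al. use a weighted average.

### 1.1. Related Work

Without a control cost, realizability of the optimal action-value function is insufficient even for linear classes (Weisz et al., 2021). Positive results use deterministic dynamics (Wen and Van Roy, 2013), low Bellman rank (Jiang et al., 2017), state aggregation (Dong et al., 2019), or resets together with coverability (Mhammedi et al., 2024). Average cost results with function approximation impose linear structure (Wei et al., 2021) or completeness and eluder-type conditions (He et al., 2024).

With a KL cost, Xie et al. (2024) treat deterministic transitions. Foster et al. (2025) treat linear optimal action values, using resets and a coverage condition. Zhao et al. (2025) obtain logarithmic episodic regret under Bellman completeness and bounded eluder dimension, and Hong et al. (2026) allow approximate closure along the iterates. Their rates are faster than ours, under stronger assumptions. Van der Laan and Kallus (2026) avoid completeness offline, using a convex class, an interpolation inequality and estimated occupancy ratios. We know of no earlier characterization for general classes with a KL cost and stochastic dynamics.

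Several ingredients are borrowed:

- Lemma 7 is a pathwise form of the concavity of the exponentiated Bellman operator (Grand-Clément and Petrik, 2022). It is related to the compositionality of Todorov (2009).
- The sum defining $S$ comes from universal coding (Shtarkov, 1987). It is the total sensitivity of Langberg and Schulman (2010).
- Lemma 9 is analogous to leverage score reweighting (Cohen et al., 2015).
- We charge hypotheses as one charges specialist experts (Freund et al., 1997), and test them by cumulative sums (Page, 1954).
- Section 4 combines soft Q-learning (Haarnoja et al., 2017) with log-barrier mirror descent (Foster et al., 2016).

### 1.2. Setting and Notation

The state space is countable. Each state $x$ has a finite action set, on which a known reference policy $\pi_0(\cdot|x)$ is positive. At time $t$ the learner sees $x_t$, chooses a distribution $\pi_t$ and draws $a_t\sim\pi_t$. It then observes a cost $c_t\in[-B,B]$ and a state $x_{t+1}$, drawn from an unknown law that depends on $(x_t,a_t)$. Throughout, $B\ge1$. With $q(x,a)$ denoting the mean cost, the loss is $\ell(x_t,\pi_t)$, where

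$$\ell(x,\pi)=\sum_a\pi(a)q(x,a)+\mathrm{KL}\big(\pi\,\|\,\pi_0(\cdot|x)\big).$$

The realized loss $\hat\ell_t=c_t+\log\frac{\pi_t(a_t)}{\pi_0(a_t|x_t)}$ has conditional mean $\ell(x_t,\pi_t)$.

For a bounded function $f(x,a)$, define

$$J_f(x)=-\log\sum_a\pi_0(a|x)e^{-f(x,a)},\qquad \pi_f(a|x)=\pi_0(a|x)e^{J_f(x)-f(x,a)},$$

$$(Lf)(x,a)=q(x,a)+\mathbb E[J_f(x')\,|\,x,a],\qquad \lambda(f)=\sup_{x,a}\,(Lf-f)(x,a).$$

Expanding the divergence gives, for every action distribution $\pi$,

$$\ell(x,\pi)+\mathbb E_\pi J_f(x')-J_f(x)=\sum_a\pi(a)(Lf-f)(x,a)+\mathrm{KL}\big(\pi\,\|\,\pi_f(\cdot|x)\big).\tag{1}$$

Thus $\lambda(f)$ certifies an upper bound on the average cost of $\pi_f$. If a bounded $f^*$ solves $Lf^*=f^*+\lambda^*$, then (1) shows that $\lambda^*$ is the optimal average cost, and

$$\lambda^*\le\lambda(f)\le\lambda^*+2\|f-f^*\|_\infty .\tag{2}$$

In a linearly solvable MDP the action is the next state. There, $f(x,x')=q(x)+h(x')$ gives $\lambda(f)=\sup(Lh-h)$ in the notation of Abbasi-Yadkori et al., with the supremum over successor states.

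A class $\mathcal F$ consists of functions from a feature set $\mathcal Y$ to $[0,B]$. The learner knows a map $\varphi$ from state-action pairs to $\mathcal Y$, and we write $f(x,a)$ for $f(\varphi(x,a))$. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\ell(x_t,\pi_t)-T\lambda_{\mathcal F},\qquad \lambda_{\mathcal F}=\inf_{f\in\mathcal F}\lambda(f).$$

The class is *realizable* if it contains a solution $f^*$. In that case $\lambda_{\mathcal F}=\lambda^*$.

Finally, let $\delta_t^f=c_t+J_f(x_{t+1})-f(x_t,a_t)$. Its mean given the past and $(x_t,a_t)$ is at most $\lambda(f)$. If $\pi_t=\pi_f(\cdot|x_t)$, then

$$\hat\ell_t=\delta_t^f+J_f(x_t)-J_f(x_{t+1}).\tag{3}$$

## 2. General Value Function Classes

For a finitely supported distribution $\mu$ on $\mathcal Y$, let $P^\mu_f(y)=\mu(y)e^{-f(y)}/\sum_{y'}\mu(y')e^{-f(y')}$. The *Shtarkov capacity* of $\mathcal F$ is

$$S(\mathcal F)=\sup_\mu\sum_y\sup_{f\in\mathcal F}P_f^\mu(y).$$

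It does not involve the MDP.

**Theorem 1.** *Let $\mathcal F$ be a finite class with values in $[0,B]$, let $S\ge S(\mathcal F)$, and let $T\ge2$. There is a learner, given $\mathcal F$, $B$, $S$ and $T$, such that in every MDP of Section 1.2,*

$$R_T=O\Big(B\sqrt{S\,T\,\log(e|\mathcal F|)\,\log T}\Big).$$

By (2), a uniform approximation error $\varepsilon$ adds only $2\varepsilon$ to the average cost, and the learner need not know $\varepsilon$. An infinite class can be replaced by a subset that covers it within $1/T$ in the supremum norm. This does not increase the capacity, and it changes $T\lambda_{\mathcal F}$ by at most 2.

**Proposition 2.**

*(a) If the functions $e^{-f}$ span a space of dimension $d$, then $S(\mathcal F)\le d$.*

*(b) If each $e^{-f}$ has the form $\max_{i\le d}w_i\psi_i$, with fixed $\psi_i\ge0$ and weights $w\ge0$, then $S(\mathcal F)\le d$.*

*(c) If each $f\in\mathcal F$ has some $g\in\mathcal G$ with $\sup(f-g)-\inf(f-g)\le\Delta$, then $S(\mathcal F)\le e^\Delta S(\mathcal G)$.*

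Part (a) covers log-linear classes, including those with signed features and weights. By (c), one may add an arbitrary bounded nonlinear correction to such a class, paying a factor $e^\Delta$ in capacity and the correction's contribution to $\log|\mathcal F|$. Ordinary linear classes can have exponentially large capacity, so there is no conflict with the lower bounds known for them.

**The algorithm.** For a distribution $\nu$ on $\mathcal F$, define the mixture and the *responsibilities*

$$f_\nu=-\log\sum_f\nu(f)e^{-f},\qquad r_\nu(f|y)=\frac{\nu(f)e^{-f(y)}}{\sum_g\nu(g)e^{-g(y)}} .$$

Fix a target average cost $b$ and play $\pi_{f_\nu}$. Any loss above $b$ can be charged to the hypotheses in proportion to their responsibilities (Lemma 7). A hypothesis with $\lambda(f)<b$ is unlikely to accumulate a large charge, so those that do can be removed.

The difficulty is that a few hypotheses may carry all the responsibility at the visited states. Removing them would make little progress. The key step is that any set $V\subseteq\mathcal F$ has weights $\nu$ satisfying

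$$r_\nu(f|y)\le\frac{2S}{|V|}\qquad\text{for all }f\in V\text{ and all }y\in\mathcal Y\tag{4}$$

(Lemma 9). These weights need no data. Wherever the dynamics lead, the charge is then shared by at least a $1/(2S)$ fraction of $V$. Figure 1 implements this idea, and Figure 2 searches for $b$.

> **Input:** target $b$, accuracy $\epsilon$.
> Set $G=6B$, $U=3G^2(\log T)/\epsilon$ and $\beta=\epsilon/(4SG)$.
> Set $V=\mathcal F$, $N=|V|$ and $W_f=0$ for all $f$. Choose $\nu$ on $V$ satisfying (4).
> **for** $t=1,2,\dots$ **do**
> 1. Play $\pi_{f_\nu}(\cdot|x_t)$ and observe $c_t,x_{t+1}$.
> 2. For $f\in V$, let $s_t(f)=N\,r_\nu(f|x_t,a_t)/(2S)$ and $e_t(f)=s_t(f)(\delta^f_t-b)$.
> 3. For $f\in V$, set $W_f\leftarrow\max\{0,W_f+e_t(f)\}$. Remove $f$ from $V$ if $W_f>U$.
> 4. If $0<|V|\le(1-\beta)N$, set $N=|V|$ and choose a new $\nu$ on $V$ satisfying (4).
>
> *Figure 1. Balanced Elimination*

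> **Input:** a subroutine and a constant $C$. Set $\underline\lambda=-2B$ and $\epsilon=B$.
> **repeat** until $T$ steps have been taken
> 1. Begin a *phase*: start a fresh copy of the subroutine at the current state, with target $b=\underline\lambda+2\epsilon$ and accuracy $\epsilon$.
> 2. The phase *fails* as soon as its sum of $\hat\ell_t-b-\epsilon$ exceeds $C/\epsilon$. It *passes* if it completes $\lceil C/\epsilon^2\rceil$ steps without failing.
> 3. After a failure, set $\underline\lambda\leftarrow\min\{\underline\lambda+\epsilon,2B\}$ and then $\epsilon\leftarrow\min\{2\epsilon,B\}$. After a pass, set $\epsilon\leftarrow\epsilon/2$.
>
> *Figure 2. Search for the Target Cost*

**Total cost.** Suppose instead that each episode starts at a fixed state $x_1$, lasts $H$ steps, and has its step number included in the state. Define $Lf$ with $J_f=0$ after the last step.

**Corollary 3.** *For a finite class with values in $[0,B]$ and $S\ge S(\mathcal F)$, there is a learner whose expected total loss over $K\ge2$ episodes is at most*

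$$K\min_{f\in\mathcal F}\big\{J_f(x_1)+H\sup(Lf-f)\big\}+O\Big(BH\sqrt{SK\log(e|\mathcal F|)\log(KH)}\Big).$$

Under realizability, the minimum is the optimal total cost of an episode.

## 3. Lower Bounds

The first bound applies to each class individually.

**Theorem 4.** *Let $\mathcal F$ be any finite class with values in $[0,B]$, and let $T\geq 1$ satisfy $256T^2<S(\mathcal F)$. There are $\varphi$, $\pi_0$ and a family of one-state MDPs with deterministic costs in $[-B,B]$ such that every learner has $R_T\ge T$ on some member of the family.*

For $\epsilon\in(0,1)$, let $T_\epsilon(\mathcal F)$ be the least $T$ for which some learner guarantees $R_T\le\epsilon T$ in all MDPs. Theorems 1 and 4 give the characterization

$$\frac{\sqrt{S(\mathcal F)}}{16}\ \le\ T_\epsilon(\mathcal F)\ \le\ \tilde O\!\left(\frac{B^2S(\mathcal F)\log(e|\mathcal F|)}{\epsilon^2}\right).$$

Up to a polynomial, and given $B$ and $\log|\mathcal F|$, the general problem is therefore no harder than its noiseless one-state case.

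Theorem 4 concerns the benchmark $\lambda_{\mathcal F}$, and its MDPs need not be exactly realizable. The next result holds under exact realizability, for particular classes.

**Theorem 5.** *Let $k\ge1$, $m\ge2$ and $T\ge72km$. There is a class with $|\mathcal F|=m^k$, $S(\mathcal F)\le m$ and $B=2\log m$ such that every learner has*

$$R_T\ge\sqrt{kmT}/1300-2\log m$$

*in some MDP for which $\mathcal F$ is realizable. For $m=2$, each member of this class equals $-\log\psi^\top w$ for some $w\ge0$, where $\psi$ consists of $d=2k$ fixed features in $[1/(2d),1]$.*

On these classes Theorem 1 gives $\tilde O(\sqrt{kmT})$. Its joint dependence on $S$, $\log|\mathcal F|$ and $T$ is thus optimal up to logarithmic factors.

## 4. Log-Linear Value Functions

Figure 1 stores a number for each hypothesis. A log-linear class can be learned with only $d$ numbers. Let $\psi(x,a)\in[e^{-B},1]^d$, and put $f_w=-\log\psi^\top w$ for nonzero $w\ge0$. Rescaling $w$ changes neither $\pi_{f_w}$ nor $\lambda(f_w)$, so we let $\mathcal F$ be indexed by the simplex.

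**Theorem 6.** *For this class and $T\ge2$, there is a learner that uses $O(d)$ arithmetic operations per available action in each step and has, in every MDP of Section 1.2,*

$$R_T=O\Big(B\sqrt{dT\,\big(B+\log(dT)\big)}\Big).$$

The learner is Figure 2 applied to the on-policy temporal difference update of Appendix C. It uses no exploration bonus and no target network. By Theorem 5, its regret is optimal up to logarithmic factors when $B=\log(2d)$.

## 5. Conclusions

With a KL control cost and bounded values, polynomial Shtarkov capacity and polynomial $\log|\mathcal F|$ make realizability sufficient for learning from one trajectory. For the certified benchmark, polynomial capacity is also necessary. Three questions remain open: the gap between $\sqrt S$ and $S$ for individual classes, the optimal dependence on $B$, and efficient implementations for other classes of small capacity.

## A. Proofs of Section 2

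We use Ville's inequality: a nonnegative supermartingale with initial value $M$ ever reaches $a$ with probability at most $M/a$. The proof of Theorem 1 rests on four lemmas.

**Lemma 7.** *For every transition, $\delta_t^{f_\nu}\le\sum_f r_\nu(f|x_t,a_t)\,\delta_t^f$.*

*Proof.* By definition, $e^{-J_{f_\nu}}=\sum_f\nu(f)e^{-J_f}$ and $r_\nu(f|y)=\nu(f)e^{f_\nu(y)-f(y)}$. Hence

$$e^{-\delta_t^{f_\nu}}=\sum_f r_\nu(f|x_t,a_t)\,e^{-\delta_t^f}.$$

Jensen's inequality gives the claim. □

The capacity normalizes over points, whereas responsibilities normalize over hypotheses. Time reversal connects the two.

**Lemma 8.** *For positive weights $\nu$ on a nonempty $V\subseteq\mathcal F$, let $\sigma_\nu(f)=\sup_y r_\nu(f|y)$. Then $\sum_{f\in V}\sigma_\nu(f)\le S(\mathcal F)$.*

*Proof.* Choose an arbitrary point $y_g$ for each $g\in V$. The matrix $R(g,f)=r_\nu(f|y_g)$ is stochastic with positive entries, so it has a positive stationary distribution $p$. Its reversal

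$$R^*(f,g)=p(g)R(g,f)/p(f)$$

is stochastic and has the same diagonal.

Put $\mu_g=p(g)/\sum_{f}\nu(f)e^{-f(y_g)}$. Row $f$ of $R^*$ is proportional to $\mu_ge^{-f(y_g)}$, so

$$R^*(f,g)=\frac{\mu_ge^{-f(y_g)}}{\sum_{g'}\mu_{g'}e^{-f(y_{g'})}}.$$

Let $\mu$ be the normalization of the measure that places mass $\mu_g$ at $y_g$, adding masses at repeated points. Then

$$\sum_g r_\nu(g|y_g)=\sum_gR^*(g,g)\le\sum_g\max_{f\in V}R^*(f,g)=\sum_y\max_{f\in V}P^\mu_f(y)\le S(\mathcal F).$$

Take the supremum over the points $y_g$. □

**Lemma 9.** *Every nonempty $V\subseteq\mathcal F$ supports a distribution $\nu$ satisfying (4).*

*Proof.* Start with all weights equal to 1. While some $f$ has $\sigma_\nu(f)>2S/|V|$, halve its weight.

Halving $\nu(f)$ reduces $\sigma_\nu(f)$ by a factor of at most two, and it does not reduce $\sigma_\nu(g)$ for $g\ne f$. So every $f$ that has ever been halved satisfies $\sigma_\nu(f)>S/|V|$ from then on. By Lemma 8, some member of $V$ is never halved.

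That member keeps weight 1, which gives $\sigma_\nu(f)\le e^B\nu(f)$ for every $f$. Each weight is therefore halved at most $1+\log_2(e^B|V|)$ times, and the procedure stops. Normalizing the weights does not change the responsibilities. □

Say that a subroutine *tracks* $\lambda^\circ$ with constant $C$ if it has two properties, from any starting state and for all $b\in[-2B,4B]$ and $\epsilon\in(0,B]$. First, $|\hat\ell_t|\le2B$ always. Second, if $b\ge\lambda^\circ+\epsilon$, then with probability at least $1-T^{-2}$,

$$\sum_{t\le n}(\hat\ell_t-b-\epsilon)\le C/\epsilon\qquad\text{for all }n\le T.\tag{5}$$

**Lemma 10.** *If the subroutine tracks $\lambda^\circ\in[-2B,2B]$ with constant $C\ge4B^2$, then Figure 2 satisfies*

$$\mathbb E\sum_{t\le T}\ell(x_t,\pi_t)-T\lambda^\circ\le2000\sqrt{CT}+4B.$$

*Proof.* Each step has $\hat\ell_t-\lambda^\circ\le4B$. The claim is immediate if $C>B^2T$, so assume $C/B\le\sqrt{CT}$.

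Let $D=\lambda^\circ-\underline\lambda$. There are at most $T$ phases. With probability at least $1-1/T$, no phase that starts with $D\le\epsilon$ fails. The complementary event contributes at most $4B$ to the expectation, so we work on the good event. There, $D$ stays in $[0,4B]$ and never increases. A failure at accuracy $\epsilon$ lowers it by exactly $\epsilon$.

A phase of length $n$ has excess loss

$$\sum(\hat\ell_t-\lambda^\circ)=\sum(\hat\ell_t-b-\epsilon)+n(3\epsilon-D).$$

The last step of a phase overshoots the threshold by at most $4B\le C/\epsilon$, and $n\le2C/\epsilon^2$. So every phase has excess at most $8C/\epsilon$. A passing phase with $D\ge20\epsilon$ has excess at most $C/\epsilon-17C/\epsilon=-16C/\epsilon$.

Fix a level $\epsilon=B2^{-j}$. Passes at $\epsilon$ and failures at $\epsilon/2$ alternate, beginning with a pass. Pair each such failure with the preceding such pass. The failure has excess at most $16C/\epsilon$, so the pair has nonpositive excess if its pass starts with $D\ge20\epsilon$.

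At most 40 other pairs occur, because each lowers $D$ by at least $\epsilon/2$. Each of them has excess at most $24C/\epsilon$. At most one pass is unpaired. The level therefore contributes at most $968C/\epsilon$.

A level containing a pass has $1/\epsilon\le\sqrt{T/C}$. Summing the geometric series bounds the contribution of all levels by $1936\sqrt{CT}$.

It remains to count failures at accuracy $B$ and the unfinished last phase. There are at most four such failures, contributing $32C/B$. The last phase has either $\epsilon=B$ or an earlier pass at $2\epsilon$, so it contributes at most $16\sqrt{CT}$. The total is below $2000\sqrt{CT}$. □

*Proof of Theorem 1.* Let $f^\circ$ minimize $\lambda(f)$ over $\mathcal F$, and put $\Gamma=\log(e|\mathcal F|)$. We show that Figure 1 tracks $\lambda(f^\circ)\in[-2B,2B]$ with

$$C=8G^2S\,\Gamma\log T .$$

The theorem then follows from Lemma 10.

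Every mixture takes values in $[0,B]$, so $|\hat\ell_t|\le2B$. Also $|\delta_t^f-b|\le G$, and $s_t(f)\in[0,1]$ by (4). Suppose that $b\ge\lambda(f^\circ)+\epsilon$.

*The comparator survives.* Write $s_t=s_t(f^\circ)$ and $e_t=e_t(f^\circ)$, setting both to zero after a removal. The number $s_t$ is determined by the past and $(x_t,a_t)$. Conditionally on these, $\mathbb Ee_t\le-\epsilon s_t$ and $|e_t|\le Gs_t$. Let $\gamma=\epsilon/G^2$. Since $e^z\le1+z+z^2$ for $|z|\le1$,

$$\mathbb Ee^{\gamma e_t}\le1-\gamma\epsilon s_t+\gamma^2G^2s_t^2\le1 .$$

For each starting time $j$, Ville's inequality shows that $\sum_{t=j}^ne_t$ ever exceeds $U$ with probability at most $e^{-\gamma U}=T^{-3}$. The statistic $W_{f^\circ}$ is the maximum of zero and these suffix sums. So, with probability at least $1-T^{-2}$, $f^\circ$ survives $T$ steps. On this event $V$ is never empty, and the rest of the argument is deterministic.

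*Charging the loss.* Let $V_t,N_t,\nu_t$ be the values at the start of step $t$, and write $r_t(f)=r_{\nu_t}(f|x_t,a_t)$. Each change of mixture multiplies $N$ by at most $1-\beta$. So at most $1+\beta^{-1}\log|\mathcal F|\le\Gamma/\beta$ mixtures are used. While the mixture is fixed, the last two terms of (3) telescope to at most $B$. Lemma 7 gives

$$\sum_{t\le n}(\hat\ell_t-b)\le\frac{B\Gamma}\beta+\sum_{t\le n}\sum_f r_t(f)(\delta_t^f-b).\tag{6}$$

Fewer than $\beta N_t$ hypotheses in the support of $\nu_t$ have already been removed. By (4), their total responsibility is at most $2S\beta$. They contribute at most $2S\beta G=\epsilon/2$ per step to (6).

For the remaining terms, let $\tau_f$ be the last $t\le n$ with $f\in V_t$. These terms sum to

$$2S\sum_{f\in\mathcal F}\ \sum_{t\le\tau_f}\frac{e_t(f)}{N_t}.$$

Every suffix sum of $e_1(f),\dots,e_{\tau_f}(f)$ is at most $U+G$, because $W_f\le U$ before step $\tau_f$. The weights $1/N_t$ are nondecreasing. Summation by parts therefore bounds the inner sum by $(U+G)/N_{\tau_f}$.

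Moreover, $N_{\tau_f}\ge|\{g:\tau_g\ge\tau_f\}|$. Ordering hypotheses by decreasing $\tau_f$ gives

$$\sum_f\frac1{N_{\tau_f}}\le\sum_{i=1}^{|\mathcal F|}\frac1i\le\Gamma .$$

Substituting into (6), and using $\epsilon\le B$ and $T\ge2$,

$$\sum_{t\le n}(\hat\ell_t-b)\le\frac{\epsilon n}2+\frac{4SGB\,\Gamma}\epsilon+2S(U+G)\Gamma\le\frac{\epsilon n}2+\frac C\epsilon .$$

This proves (5). □

*Proof of Proposition 2.* (a) Let $y_1,\dots,y_n$ be the support of $\mu$, and choose any $f_1,\dots,f_n\in\mathcal F$. The matrix $\big(P^\mu_{f_i}(y_j)\big)_{ij}$ is stochastic and has rank at most $d$. It has at most $d$ nonzero eigenvalues, each of modulus at most one. Its trace $\sum_iP^\mu_{f_i}(y_i)$ is thus at most $d$. Take the supremum over the $f_i$.

(b) If $e^{-f(y)}=w_i\psi_i(y)$ and $\mu(y)>0$, then $P_f^\mu(y)\le\mu(y)\psi_i(y)/\sum_{y'}\mu(y')\psi_i(y')$. Sum the right side over $i$ and $y$.

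(c) We have $P^\mu_f\le e^\Delta P_g^\mu$ pointwise. □

*Proof of Corollary 3.* Join the episodes into one trajectory by returning to $x_1$ after step $H$. On the feature set $\mathcal Y\times\{1,\dots,H\}$, define

$$f'(y,h)=f(y)+(h-1)J_f(x_1)/H\in[0,2B].$$

At every step, including the last, the Bellman residual of $f'$ in the joined MDP equals $Lf-f+J_f(x_1)/H$. Hence $H\lambda(f')=J_f(x_1)+H\sup(Lf-f)$.

For any $\mu$, the probability $P^\mu_{f'}(y,h)$ is at most the conditional probability of $y$ given $h$. That conditional law is proportional to $\mu(y,h)e^{-f(y)}$. The new class therefore has capacity at most $HS$. Apply Theorem 1 with $T=KH$. □

## B. Proofs of Section 3

*Proof of Theorem 4.* Put $n=4T$, and choose $\mu$ whose Shtarkov sum $S_\mu$ is at least $16n^2$. Define

$$g_f=f+\log\sum_y\mu(y)e^{-f(y)},\qquad \bar g=\min_fg_f .$$

Then $|g_f|\le B$, $\sum_y\mu(y) e^{-g_f(y)}=1$ and $\sum_y\mu(y) e^{-\bar g(y)}=S_\mu$.

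Draw $y_1,\dots,y_n$ independently from $\mu e^{-\bar g}/S_\mu$. Let $f_i$ attain the minimum defining $\bar g(y_i)$, and write $g_i=g_{f_i}$. For $i\ne j$, the variable $M_{ij}=e^{\bar g(y_j)-g_i(y_j)}$ has mean $1/S_\mu$. We may therefore fix the points so that $\sum_{i\ne j}M_{ij}\le1/16$.

Take one state and $n$ actions, with $\varphi(j)=y_j$ and $\pi_0(j)=e^{\bar g(y_j)}/Z$, where $Z$ normalizes. Define base costs $q_0(j)=\min_{l\ne j}g_l(y_j)$. Instance $i$ has the base costs, except that $q_i(i)=g_i(y_i)$.

Since $q_i(j)\le g_i(y_j)$ for all $j$, and $\lambda(\cdot)$ is unchanged by constant shifts,

$$\lambda_{\mathcal F}\le\lambda(g_i)\le J_{g_i}\le-\log\big(\pi_0(i)e^{-g_i(y_i)}\big)=\log Z .$$

On the other hand, $Z\pi_0(i)e^{-q_i(i)}=1$ and $Z\sum_{j\ne i}\pi_0(j)e^{-q_i(j)}\le1/16$. By the log-sum inequality, any distribution $\pi$ has loss at least

$$\log Z-\log2+(1-\pi(i))\log16 .$$

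Couple the run on instance $i$ with a run on the base costs. They agree until action $i$ is first played. So $\mathbb E_i\pi_t(i)$ is at most $\mathbb E_0\pi_t(i)$ plus the probability that the base run plays $i$ before time $t$. Averaged over $i$, this is at most $t/n\le1/4$. The regret averaged over $i$ is thus at least $T(\tfrac34\log16-\log2)>T$. □

*Proof of Theorem 5.* Let $j=\lfloor\sqrt{T/(72km)}\rfloor$, $H=72j$, $N=mj$ and $\Delta=\log m$.

*The MDPs.* There are $k$ decision states, visited cyclically. Every state has $m$ actions, and $\pi_0$ is uniform. Taking action $a$ at decision state $i$ starts a passage of $H$ steps, indexed by $h=0,\dots,H-1$, which leads to the next decision state. For $h\ge1$ the state records $(i,a,h)$, and further actions have no effect.

An instance is a vector $\sigma\in\{1,\dots,m\}^k$. Each step of a passage has an independent cost in $\{-\Delta,\Delta\}$, with mean $-(\Delta/H)\mathbf 1\{a=\sigma_i\}$. Put $\lambda^*=-H^{-1}\log(2-1/m)$, and at step $h$ of passage $(i,a)$ define

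$$f_\sigma=\Delta-(H-h)\big(\lambda^*+(\Delta/H)\mathbf 1\{a=\sigma_i\}\big)\in[0,2\Delta].$$

At decision states $J_{f_\sigma}=\Delta$, and it follows that $Lf_\sigma=f_\sigma+\lambda^*$. The optimal policy gives $\sigma_i$ probability $m/(2m-1)\ge1/m+1/6$.

Let $\mathcal F=\{f_\sigma\}$. Proposition 2(c), applied with the single function $\Delta-(H-h)\lambda^*$, gives $S(\mathcal F)\le m$. By (1),

$$R_T\ge\mathbb E\sum_{t\le T}\mathrm{KL}\big(\pi_t\,\|\,\pi_{f_\sigma}(\cdot|x_t)\big)-2\Delta .\tag{7}$$

*Information.* In the first $kNH\le T$ steps, each decision state is visited $N$ times. Fix $i$ and the other coordinates of $\sigma$. Let $\mathbb P_a$ be the law of these steps when $\sigma_i=a$. Let $\mathbb P_0$ be the law when all passages from $i$ have mean cost zero. Let $\bar\pi(a)$ be the average of $\pi_t(a)$ over the $N$ visits to $i$.

One cost observation in passage $(i,a)$ contributes divergence $-\frac12\log(1-H^{-2})\le H^{-2}$. The chain rule gives

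$$\frac1m\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac1m\sum_a\frac{N\,\mathbb E_0\bar\pi(a)}H=\frac1{72}.$$

By Pinsker's and Jensen's inequalities, $\frac1m\sum_a\mathbb E_a\bar\pi(a)\le1/m+1/12$. This falls short of the optimal probability by at least $1/12$. Applying the same two inequalities again, the divergence in (7) averages at least $1/72$ per visit. For uniformly random $\sigma$, the expected sum in (7) is thus at least $kmj/72\ge\sqrt{kmT}/1300$.

*Features for $m=2$.* On passages from $i$, the function $e^{-f_\sigma}$ depends only on $\sigma_i$. Call it $z^{\sigma_i}$, and note that $z^{\sigma_i}\in[1/4,1]$. For $s\in\{1,2\}$, let $\psi_{(i,s)}$ equal $z^s-(k-1)/(4k)$ on passages from $i$, and $1/(4k)$ elsewhere. These features lie in $[1/(4k),1]$, and $\sum_i\psi_{(i,\sigma_i)}=e^{-f_\sigma}$. □

## C. Algorithm and Proofs of Section 4

Figure 3 gives the subroutine for Theorem 6. We abbreviate $f_t=f_{w_t}$, $J_t=J_{f_t}$ and $\psi_t=\psi(x_t,a_t)$.

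> **Input:** target $b$, accuracy $\epsilon$. Set $G=6B$, $\eta=\epsilon/(2G^2)$ and $w_1=\mathbf 1$.
> **for** $t=1,2,\dots$ **do**
> 1. Play $\pi_{f_t}(\cdot|x_t)$ and observe $c_t,x_{t+1}$.
> 2. Set $\delta_t=c_t-b+J_t(x_{t+1})-f_t(x_t,a_t)$.
> 3. Set $1/w_{t+1,i}=1/w_{t,i}+\eta\,\delta_t\,\psi_{t,i}/(\psi_t^\top w_t)$ for each $i$.
>
> *Figure 3. Soft Q-Learning with Reciprocal Weights*

*Proof of Theorem 6.* Choose $w$ in the simplex with $\lambda(f_w)\le\lambda_{\mathcal F}+1/T$. Put $w^\circ=w+e^{-B}\mathbf 1/(dT)$ and $f^\circ=f_{w^\circ}$. Then $1\le\psi^\top w^\circ/\psi^\top w\le1+1/T$, so

$$\lambda^\circ:=\lambda(f^\circ)\le\lambda_{\mathcal F}+2/T .$$

Let $\Lambda=d\log(4dT^3e^B)$. By Lemma 10, it suffices to show that Figure 3 tracks $\lambda^\circ$ with $C=3G^2\Lambda$.

The range of each $f_w$ has length at most $B$. Hence $|\lambda^\circ|\le2B$, $|\hat\ell_t|\le2B$ and $|\delta_t|\le G$. With $r_{t,i}=w_{t,i}\psi_{t,i}/(\psi_t^\top w_t)$, the update reads

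$$w_{t,i}/w_{t+1,i}=1+\eta\delta_tr_{t,i}.\tag{8}$$

Since $\eta G\le1/12$, the weights stay positive. Also $\|J_{t+1}-J_t\|_\infty\le\zeta:=2\eta G\le\epsilon/6$. Suppose that $b\ge\lambda^\circ+\epsilon$.

*The weights do not become too small.* Let $\bar\psi(x)=\sum_a\pi_0(a|x)\psi(x,a)$, and define

$$\Phi_t=\sum_i\frac{w_i^\circ}{w_{t,i}},\qquad u_t=\frac{\psi_t^\top w^\circ}{\psi_t^\top w_t},\qquad v_t=\frac{\bar\psi(x_t)^\top w^\circ}{\bar\psi(x_t)^\top w_t}.$$

Then $\Phi_{t+1}-\Phi_t=\eta u_t\delta_t$ and $v_t\le\Phi_t$. Because $a_t$ is drawn from $\pi_{f_t}$, the mean of $u_t$ given the history up to $x_t$ is $v_t$.

We have $\log u_t=(f_t-f^\circ)(x_t,a_t)$ and $\log v_{t+1}=(J_{t+1}-J_{f^\circ})(x_{t+1})$. Therefore

$$\delta_t\le\delta_t^{f^\circ}-b+\zeta+\log(v_{t+1}/u_t).$$

Let $M_t=\Phi_t-\eta v_t$, so that $M_t\ge\Phi_t/2\geq0$. The inequality $u\log(v/u)\le v-u$ gives

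$$M_{t+1}-M_t\le\eta u_t\big(\delta_t^{f^\circ}-b+\zeta\big)+\eta(v_t-u_t).$$

The first term has nonpositive conditional mean, and the second has conditional mean zero. So $M_t$ is a nonnegative supermartingale with $M_1\le\|w^\circ\|_1\le2$.

By Ville's inequality, with probability at least $1-T^{-2}$ we have $\Phi_t\le4T^2$ for all $t$. On this event, $1/w_{t,i}\le4dT^3e^B$ for all $t$ and $i$.

*Excess loss shrinks the weights.* Take logarithms in (8) and sum over $i$ and $t\le n$. Using $\sum_ir_{t,i}=1$ and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,

$$\eta\sum_{t\le n}\delta_t-\eta^2G^2n\le\sum_i\log\frac1{w_{n+1,i}}\le\Lambda .$$

Thus $\sum_{t\le n}\delta_t\le\Lambda/\eta+\epsilon n/2$.

By (3), $\hat\ell_t-b=\delta_t+J_t(x_t)-J_t(x_{t+1})$. The last two terms sum to

$$J_1(x_1)-J_n(x_{n+1})+\sum_{t=2}^n(J_t-J_{t-1})(x_t)\le B+2n\zeta .$$

Consequently,

$$\sum_{t\le n}(\hat\ell_t-b)\le\frac{2G^2\Lambda}\epsilon+B+\frac56\,\epsilon n\le\frac C\epsilon+\epsilon n ,$$

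which is (5). □
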